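# Two Subsamples Suffice: A Short Consistency Proof for Variational Subsampling of I.I.D. Data

Claude

*Autonomous unpublished manuscript*

## Abstract

An approximate query answer is useful only if its error can be estimated cheaply. Variational subsampling, introduced by Park, Mozafari, Sorenson, and Wang for VerdictDB, estimates this error from $b$ disjoint subsamples of random size. Their main theorem says that the resulting empirical distribution is consistent. It concerns $n$ i.i.d. tuples and an estimator whose $\sqrt n$-scaled error has a limit distribution $J$. The expected subsample size $n_s$ satisfies $n_s\to\infty$ and $n_s/n\to0$, and $b\to\infty$.

This paper proves the theorem in a few lines by examining only two of the subsamples, following a device of Hoeffding. The proof uses no exponential inequality, no auxiliary empirical distribution, and no simultaneous control of the subsamples. It also shows that, at each continuity point $x$ of $J$, the mean squared error is $J(x)(1-J(x))/b+o(1)$, whether or not $b$ grows.

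## 1 Introduction

Approximate query processing evaluates an aggregate on a sample and reports how far the answer may be from the truth. Subsampling [10] estimates this error for very general aggregates, but its subsamples are costly to build in SQL. Park et al. [8] avoid this cost by giving each tuple one random label and grouping by label. The groups are disjoint, and their sizes are random. The main theorem of their paper [8, Theorem 2] states that this scheme, *variational subsampling*, still recovers the distribution of the error.

**Challenges** — The first obstacle to a proof is *dependence*. Every subsample estimate is centered at the full-sample estimate, so even disjoint subsamples give dependent statistics. The usual remedy is to build a second empirical distribution centered at the true answer, prove that it concentrates, and compare the two. The second obstacle is *unequal sizes*. Changing the center moves each statistic by a different random amount, and the comparison must account for a growing number of these shifts.

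**Design Criteria** — A replacement proof should be *general*: it should cover every admissible $n_s$ and every estimator whose scaled error has a limit distribution, with no boundedness or moment conditions. It should also be *self-contained*, invoking no earlier theorem about subsampling.

**Our Approach** — The square of a distribution function is the distribution function of the maximum of two draws. By symmetry, the mean squared error of variational subsampling is therefore determined by two scalar random variables: the statistic of subsample 1, and the larger of the statistics of subsamples 1 and 2. We make this reduction *before* changing the center. Only two random sizes then remain, and the change of center is a vanishing perturbation of a scalar. Reducing to two replicates is Hoeffding's idea [5], from the theory of permutation tests. Our contribution is to use it to remove both obstacles at once.

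**Contributions** — For i.i.d. tuples, a scaled error with a limit distribution $J$, and $n_s\to\infty$ with $n_s/n\to0$:

1. We give a short, complete proof that variational subsampling is consistent at the continuity points of $J$ when $b\to\infty$ (Theorem 1).
2. The same lines give the mean squared error up to $o(1)$. For non-degenerate $J$, this shows that $b\to\infty$ is also necessary.
3. We recover the known consistency of traditional subsampling by one application of Jensen's inequality (Corollary 3).

Section 2 describes the model. Section 3 states the theorem and compares our argument with the earlier ones. Section 4 gives consequences and examines the hypotheses. Sections 5 and 6 cover related and future work, and Appendix A contains the proofs.

## 2 Model Overview

This section fixes the estimator (Section 2.1) and the subsampling scheme (Section 2.2), in the notation of [8].

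### 2.1 Supported Estimators

Let $X_1,X_2,\ldots$ be i.i.d. tuples, and let $g\in\mathbb R$ be the true answer. An estimator $\hat g$ is any measurable real function of a finite list of tuples. We set it to $0$ on the empty list. For $m\ge0$, let

$$J_m(x)=\Pr\left(\sqrt m\,\big(\hat g(X_1,\ldots,X_m)-g\big)\le x\right).$$

**Assumption A.** There is a distribution function $J$ such that $J_m(x)\to J(x)$ as $m\to\infty$ at every continuity point $x$ of $J$.

This is the model of [8]. Its Section 2.2 requires convergence to a non-degenerate distribution in the sense of [10], and its Appendix C takes the tuples to be i.i.d. Our proof does not need non-degeneracy.

### 2.2 Variational Subsampling

The parameters $n_s>0$ and $b$ may depend on $n$. Here $b$ is an integer with $2\le b\le n/n_s$. The default in [8] is $b=n/n_s$.

**Definition 1 (Variational Subsamples [8]).** Give each of $X_1,\ldots,X_n$ a label in $\{0,1,\ldots,b\}$, independently of the data and of the other labels. Each nonzero label has probability $n_s/n$. For $1\le i\le b$, *subsample $i$* lists the tuples labeled $i$ in their original order, and $n_{s,i}$ is its size.

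Let $\hat g_0$ be the estimate from all $n$ tuples, and let $\hat g_i$ be the estimate from subsample $i$. The method approximates $J_n$ by

$$L_n(x)=\frac1b\sum_{i=1}^b\mathbf 1(Z_i\le x),\qquad Z_i=\sqrt{n_{s,i}}\,(\hat g_i-\hat g_0).$$

## 3 Two-Subsample Argument: Principle

We first recall how such results are usually proved (Section 3.1), and then present the shorter route (Section 3.2).

### 3.1 Background: Earlier Arguments

**Traditional Argument** — The simplest earlier argument we know is that of Politis and Romano [10; 11, Chapter 2], for subsamples of one fixed size. It has four stages:

1. Define an auxiliary empirical distribution $U_n$ by replacing $\hat g_0$ with $g$ in $L_n$.
2. Find the mean of $U_n$ and prove concentration, by an exponential inequality or a variance bound.
3. Find an event of high probability on which all the statistics move by at most $\varepsilon$, so that $U_n(x-\varepsilon)\le L_n(x)\le U_n(x+\varepsilon)$.
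4. Apply stage 2 at $x\pm\varepsilon$ and let $\varepsilon\to0$.

With random sizes, stage 2 must also handle a random conditional mean. Stage 3 must also bound the largest of the $b$ sizes, or the fraction of oversized subsamples.

**Argument of Park et al.** — The proof in [8, Appendix C] starts from the same $U_n$. It treats the change of center by applying Hoeffding's exponential inequality to the estimate. That inequality concerns averages of bounded variables and does not follow from Assumption A. The calculation of the subsample sizes is carried out for $n_s=\sqrt n$.

### 3.2 Main Theorem

**Core Idea** — Renaming the labels $1,\ldots,b$ does not change the joint law of the data and the labels. Hence the first two moments of $L_n(x)$ can be written exactly in terms of

$$p_1=\Pr(Z_1\le x),\qquad p_2=\Pr\big(\max(Z_1,Z_2)\le x\big).$$

This requires no independence among the $Z_i$, so it applies to $L_n$ itself. All that remains is to check that $p_k\to J(x)^k$ for $k=1,2$.

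**Theorem 1.** *Let the tuples be i.i.d. and let Assumption A hold. Suppose that $n_s\to\infty$ and $n_s/n\to0$. Then, at every continuity point $x$ of $J$,*

$$\mathbb E\big(L_n(x)-J_n(x)\big)^2=\frac{J(x)\,(1-J(x))}{b}+o(1).$$

*In particular, if $b\to\infty$, then $L_n(x)-J_n(x)\to0$ in mean square, and hence in probability and in distribution.*

The last sentence is Theorem 2 of [8] with its standing conditions written out. The condition $b\to\infty$ is invoked at the end of the proof in [8], and it holds automatically for the default $b$. Section 4.2 shows that the statement is false without this condition, without Assumption A, or at jumps of $J$.

The proof is in Appendix A. It never forms $U_n$, so it needs neither the concentration of $U_n$ nor an event on which $U_n$ brackets $L_n$. What remains of stages 3 and 4 is Slutsky's lemma for a scalar. The number $b$ enters only in the final algebraic identity, since $p_1$ and $p_2$ do not depend on it.

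## 4 Two-Subsample Argument: Advanced

This section draws two consequences of Theorem 1 (Section 4.1) and examines its conditions (Section 4.2). None of this is used in the proof of the theorem.

### 4.1 Consequences

Convergence "in distribution" in [8] can also be read as a statement about the whole functions $L_n$ and $J_n$. Theorem 1 covers that reading too.

**Corollary 2.** *Under the hypotheses of Theorem 1 with $b\to\infty$, the Lévy distance between $L_n$ and $J_n$ tends to $0$ in probability. If $J$ is continuous, so does $\sup_x|L_n(x)-J_n(x)|$.*

Traditional subsampling uses all $\binom n{n_s}$ subsets of an integer size $n_s$. Let $\hat g_S$ be the estimate from subset $S$, listed in its original order. Let $L_n^{\rm all}(x)$ be the fraction of subsets with $\sqrt{n_s}\,(\hat g_S-\hat g_0)\le x$.

**Corollary 3 (Politis and Romano [10]).** *Under the hypotheses of Theorem 1 with integer $n_s$, we have $L_n^{\rm all}(x)-J_n(x)\to0$ in mean square at every continuity point $x$ of $J$.*

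### 4.2 Role of the Conditions

**Number of Subsamples** — A non-degenerate $J$ has a continuity point with $0<J(x)<1$. Since $|L_n(x)-J_n(x)|\le1$, convergence in probability is equivalent to convergence in mean square. By Theorem 1, consistency at this point holds if and only if $b\to\infty$.

In the next two examples, $n_s\to\infty$, $n_s/n\to0$, and $b\to\infty$.

**Existence of a Limit** — Let the tuples be standard Cauchy, let $\hat g$ be the mean, and let $g=0$. For $n\ge1$, the distribution $J_n$ is non-degenerate and $J_n(0)=1/2$, but Assumption A fails.

Given the labels, the events $\{\hat g_i\le1\}$ are independent and have probability at least $3/4$. By Chebyshev's inequality, more than $2/3$ of them occur with probability tending to $1$. On the event $\{\hat g_0>1\}$, which has probability $1/4$, each of them implies $Z_i\le0$. Thus $\liminf_n\Pr(L_n(0)>2/3)\ge1/4$, and consistency fails.

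**Continuity Points** — We use a familiar boundary example (compare [1]). Let the tuples be standard normal, let $\hat g=\min(\text{mean},0)$, and let $g=0$. Then $J_n=J$ for all $n\ge1$, and $J$ jumps to $1$ at $0$.

The expected fraction of empty subsamples is $(1-n_s/n)^n\to0$. Given the labels, the nonempty subsamples have positive means independently with probability $1/2$. So the fraction of subsamples with a positive mean tends to $1/2$ in probability. On the event $\{\hat g_0<0\}$, which has probability $1/2$, all of these have $Z_i>0$. Thus $\liminf_n\Pr(L_n(0)<2/3)\ge1/2$, although $J_n(0)=1$.

## 5 Related Work

**Subsampling** — Variational subsampling and its consistency theorem are due to Park et al. [8], building on Politis and Romano [10]. Politis, Romano, and Wolf [12] allow a data-dependent size that is common to all subsamples. Politis [9] studies deterministic blocks of equal size, including disjoint ones. He outlines a mean-and-variance argument and refers to [10] for the proof. Geyer's lecture notes [4] explain the change of center for a single subsample by Slutsky's lemma. We apply that step to the maximum over two subsamples, which also yields the second moment of $L_n(x)$.

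**Two-Replicate Arguments** — Hoeffding [5] proved convergence of permutation distributions from the joint limit of two replicates. Dümbgen and Del Conte-Zerial [3, Lemma 4.1] and Bücher and Kojadinovic [2, Lemma 2.2] give general versions for conditionally independent replicates. Kojadinovic and Stemikovskaya [7] use this formulation for subsampling empirical copula processes. Our moment identity is the same calculation for a finite exchangeable family, and we derive it directly. We claim no novelty for the device, but we know of no earlier use of it for variational subsampling. The averaging over permutations in Corollary 3 is also Hoeffding's [6].

## 6 Conclusion

For i.i.d. tuples and an estimator whose scaled error has a limit distribution, the consistency of variational subsampling reduces to a statement about two subsamples. Each growth condition has one job: $n_s\to\infty$ gives the two subsamples the right limit, $n_s/n\to0$ makes the centering harmless, and $b\to\infty$ removes the diagonal terms of a square.

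**Future Work** — Park et al. also state a separate result for joins of samples, where the scaling depends on the size of the join. We have not treated that result, and it would be useful to know under what conditions the same reduction applies to it.

## A Proofs

Each result is restated before its proof. We use the following textbook fact, whose proof we include.

**Slutsky's lemma.** *If $A_n$ converges in distribution to a law with distribution function $F$, and $B_n-A_n\to0$ in probability, then $\Pr(B_n\le x)\to F(x)$ at every continuity point $x$ of $F$.*

Indeed, for each $\varepsilon>0$,

$$\Pr(A_n\le x-\varepsilon)-o(1)\le\Pr(B_n\le x)\le\Pr(A_n\le x+\varepsilon)+o(1).$$

Let $n\to\infty$, and then let $\varepsilon\to0$ through values for which $F$ is continuous at $x\pm\varepsilon$.

**Theorem 1.** *Let the tuples be i.i.d. and let Assumption A hold. Suppose that $n_s\to\infty$ and $n_s/n\to0$. Then, at every continuity point $x$ of $J$,*

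$$\mathbb E\big(L_n(x)-J_n(x)\big)^2=\frac{J(x)\,(1-J(x))}{b}+o(1).$$

*In particular, if $b\to\infty$, then $L_n(x)-J_n(x)\to0$ in mean square, and hence in probability and in distribution.*

*Proof.* Let $k\in\{1,2\}$. For $i\le k$, put $Y_i=\sqrt{n_{s,i}}\,(\hat g_i-g)$. The size $n_{s,i}$ is binomial with mean $n_s$ and variance at most $n_s$, so $n_{s,i}/n_s\to1$ in probability.

Given the labels, the subsamples are disjoint lists of i.i.d. tuples. Since $n_{s,i}\to\infty$ in probability, bounded convergence gives, at every continuity point $y$ of $J$,

$$\Pr\Big(\max_{i\le k}Y_i\le y\Big)=\mathbb E\prod_{i\le k}J_{n_{s,i}}(y)\longrightarrow J(y)^k .$$

Moreover,

$$Y_i-Z_i=\sqrt{n_{s,i}/n}\cdot\sqrt n\,(\hat g_0-g)\longrightarrow0\quad\text{in probability},$$

because the first factor tends to $0$ in probability and the second converges in distribution. Slutsky's lemma, applied to $\max_{i\le k}Y_i$ and $\max_{i\le k}Z_i$, now gives

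$$p_k=\Pr\Big(\max_{i\le k}Z_i\le x\Big)\longrightarrow J(x)^k .$$

By the symmetry of the labels, $\mathbb E L_n(x)=p_1$ and $\mathbb E[L_n(x)^2]=\big(b\,p_1+b(b-1)\,p_2\big)/b^2$. Therefore

$$\mathbb E\big(L_n(x)-J_n(x)\big)^2=\frac{p_1-p_2}{b}+\big(p_2-2p_1J_n(x)+J_n(x)^2\big)=\frac{J(x)-J(x)^2}{b}+o(1).\qquad\blacksquare$$

**Corollary 2.** *Under the hypotheses of Theorem 1 with $b\to\infty$, the Lévy distance between $L_n$ and $J_n$ tends to $0$ in probability. If $J$ is continuous, so does $\sup_x|L_n(x)-J_n(x)|$.*

*Proof.* Fix a countable dense set of continuity points of $J$. By Theorem 1 and diagonal selection, every subsequence has a further subsequence along which, almost surely, $L_n\to J$ on this set. Along it, both $L_n$ and $J_n$ converge weakly to $J$. Weak convergence of distribution functions implies convergence in Lévy distance, and it is uniform when the limit is continuous (Pólya's theorem). Thus every subsequence of the distance in question has a further subsequence tending to $0$ almost surely. This is convergence in probability. $\blacksquare$

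**Corollary 3.** *Under the hypotheses of Theorem 1 with integer $n_s$, we have $L_n^{\rm all}(x)-J_n(x)\to0$ in mean square at every continuity point $x$ of $J$.*

*Proof.* Shuffle the indices $1,\ldots,n$ uniformly and independently of the data. Label the first $b=\lfloor n/n_s\rfloor$ blocks of length $n_s$ by $1,\ldots,b$, and label the rest $0$. These labels are independent of the data, are symmetric in $1,\ldots,b$, and have $n_{s,i}/n_s=1$. The proof of Theorem 1 used nothing else about the labels, so it applies to the resulting $L_n$, with $b\to\infty$.

Each block is a uniformly random subset of size $n_s$, so $L_n^{\rm all}(x)=\mathbb E[L_n(x)\mid X_1,\ldots,X_n]$. By Jensen's inequality,

$$\mathbb E\big(L_n^{\rm all}(x)-J_n(x)\big)^2\le\mathbb E\big(L_n(x)-J_n(x)\big)^2\longrightarrow0.\qquad\blacksquare$$
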